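# How large can the expected posterior be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke and Sun expanded the mean and the mean square of the posterior density at the true parameter for a fixed smooth prior. We determine how far these quantities, and the $k$-th moment for any $k>0$, can be raised by an arbitrary choice of prior density. For a $d$-variate normal mean with known covariance we prove an upper bound that holds for every prior and every sample size $n$, and that matches the Clarke–Sun expansions through order $1/n$. It implies that no prior improves on the flat prior when $d\le2$, and it gives a sharp lower bound on the tails of any prior that does so when $d\ge3$. A proper prior can improve on the flat prior exactly when $(k+1)(d-2)>2$. This means $d\ge4$ for the expected posterior and $d\ge3$ for its expected square. For smooth identifiable families satisfying moment conditions, we find the largest relative gain over a given smooth, compactly supported prior that can be had throughout a smooth bounded region where that prior is positive. It is asymptotic to $k(k+2)^2\lambda/\{2(k+1)n\}$, where $\lambda$ is the principal Dirichlet eigenvalue of an explicit operator. The competing priors need only be measurable and may depend on $n$.

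*Key words and phrases:* Expected posterior, principal eigenvalue, reverse hypercontractivity, Stein effect.

## 1. Introduction and summary

Let $X^n=(X_1,\dots,X_n)$ be an independent sample from a density $p(x\mid\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^d$. Let $w(\cdot\mid X^n)$ be the posterior density formed from a prior density $w$. For a fixed $k>0$ put

$$R_n(w,\theta)=E_\theta\big[w(\theta\mid X^n)^k\big].\tag{1.1}$$

Clarke and Sun (1999) studied the cases $k=1$ and $k=2$. The leading term of (1.1) is free of the prior, which first appears at relative order $1/n$, in coefficients they call $L_1$ and $L_2$. Their interest came from optimizing over $w$: when $k=1$, the integral of (1.1) over $\theta$ is one plus the expected Chi-squared distance between prior and posterior.

An expansion for one smooth prior at a time does not say how much can be gained, since a rough prior, or one that changes with $n$, might do better. Here we bound the gain over all priors and construct priors showing that the bounds are sharp. There are three main results.

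First, for a normal mean, the Clarke–Sun expansions are the first terms of an inequality valid for every $w$, $n$ and $\theta$ (Theorem 2.1).

Second, in that model, a prior whose value of (1.1) is everywhere at least that of the flat prior must be flat if $d\le2$. If $d\ge3$, it can decay no faster than $|\theta|^{-(k+2)(d-2)}$. We give priors with exactly this decay that beat the flat prior at every $\theta$ and cannot themselves be improved (Theorem 2.2). For instance, a sufficiently spread trivariate Cauchy prior beats the flat prior in expected square. No proper prior on $\mathbb R^3$ beats it in expected posterior.

Third, for smooth families satisfying the conditions of Section 3, we find the exact limit of the gains of order $1/n$ that are possible on a bounded region (Theorem 3.1).

Earlier work on (1.1) treats a fixed prior. Besides Clarke and Sun (1997, 1999), Ghosh, Mergel and Liu (2011) optimized the second order term of the Chi-squared distance, and Hart and Rinott (2022) studied rates and monotonicity in $n$ for the expected posterior. We know of no earlier sharp bound on (1.1) over all priors.

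Our results have counterparts in estimation and prediction. The role of dimension three and of superharmonic functions goes back to Stein (1956, 1981) and Brown (1971). Proper Bayes minimax estimators of a normal mean exist exactly when $d\ge5$ (Strawderman (1971, 1972)), and Student priors can produce them (Fourdrinier, Strawderman and Wells (1998)). For predictive densities see George, Liang and Xu (2006), Komaki (2006), and Maruyama and Ohnishi (2016). Dirichlet eigenvalues govern second order minimax estimation in Levit (1980) and Bickel (1981).

Minimax bounds in those problems hold for all decision rules and come from computing a Bayes risk. That method is unavailable here, because our bounds are false for general data-dependent densities. In the normal model with $k=1$, a normal density centered at $\bar X$ with very small variance beats the flat posterior by a factor near $2^{d/2}$ at every $\theta$. The proofs must therefore use the form of Bayes' rule. They do so through the reverse hypercontractive inequality of Borell (1982), and through a comparison argument of the kind used for monotone numerical schemes by Barles and Souganidis (1991).

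Section 2 treats the normal mean, Section 3 treats smooth families, and Section 4 gives examples. The longer proofs are in the appendices.

## 2. Bounds for the expected posterior of a normal mean

### 2.1 Notation

Throughout the paper $k>0$ is fixed and

$$\sigma=\frac1{k+1},\qquad \tau=1+\sigma=\frac{k+2}{k+1},\qquad c_k=\frac{k(k+2)\tau}{2}.$$

Thus $c_1=9/4$ and $c_2=16/3$. A *prior* is any measurable $w:\Theta\to[0,\infty)$ for which $m(x^n)=\int w(t)p(x^n\mid t)\,dt$ is positive and finite for almost every $x^n$. It need not be integrable. We say that $w$ *improves on* $w'$ if $R_n(w,\cdot)\ge R_n(w',\cdot)$ almost everywhere, with strict inequality on a set of positive measure.

In this section $X_i$ is Normal$(\theta,I_{d\times d})$ and $\Theta=\mathbb R^d$. Any known covariance reduces to this by a linear change of variables. Let $Z$ be a standard normal vector and write $K_sf(\theta)=Ef(\theta+\sqrt s\,Z)$. The flat prior has $R_n(1,\theta)=(n/2\pi)^{dk/2}\sigma^{d/2}$. The $(k+1)$-th power of a normal density of variance $1/n$ is proportional to one of variance $\sigma/n$. Hence the gain over the flat prior is

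$$G_n(w,\theta):=\frac{R_n(w,\theta)}{R_n(1,\theta)}=w(\theta)^k\,K_{\sigma/n}\big[(K_{1/n}w)^{-k}\big](\theta).\tag{2.1}$$

### 2.2 An upper bound for all priors

For measurable $F\ge0$ write $\|F\|_\alpha=\{EF(Z)^\alpha\}^{1/\alpha}$ and $N_\rho F(z)=EF(\rho z+\sqrt{1-\rho^2}\,Z)$. Borell's (1982) inequality states that, for nonzero $\alpha<\beta<1$,

$$\|N_\rho F\|_\alpha\ge\|F\|_\beta\qquad\text{whenever }0\le\rho\le\sqrt{\frac{1-\beta}{1-\alpha}}.\tag{2.2}$$

See also Mossel, Oleszkiewicz and Sen (2013). The inequality extends from bounded, strictly positive $F$ to all $F\ge 0$ by monotone convergence.

**Theorem 2.1.** *In the normal model, let $w$ be any prior and $v=w^{1/(k+2)}$. Then for all $n$ and $\theta$ we have $0<K_{\tau/n}v(\theta)<\infty$ and*

$$G_n(w,\theta)\le\left\{\frac{v(\theta)}{K_{\tau/n}v(\theta)}\right\}^{k(k+2)}.\tag{2.3}$$

**Proof.** Take $F(z)=w(\theta+\sqrt{\tau/n}\,z)$ and $\rho^2=\sigma/\tau=1/(k+2)$. Since $\tau(1-\rho^2)=1$,

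$$N_\rho F(z)=(K_{1/n}w)(\theta+\sqrt{\sigma/n}\,z).$$

For $\alpha=-k$ and $\beta=1/(k+2)$ we have $(1-\beta)/(1-\alpha)=\rho^2$. Raising (2.2) to the power $-k$ gives

$$K_{\sigma/n}\big[(K_{1/n}w)^{-k}\big](\theta)\le\{K_{\tau/n}v(\theta)\}^{-k(k+2)}.$$

The left side is positive, so $K_{\tau/n}v(\theta)$ is finite. It is positive because $w$ is not almost everywhere zero. Now use (2.1). $\square$

**Remark.** Equality holds in (2.3) when $\log w$ is linear. Also, if $v$ is bounded, and is positive and $C^2$ near $\theta$, the right side of (2.3) is $1-c_k\Delta v/(nv)+o(1/n)$. Direct differentiation gives

$$-c_k\frac{\Delta v}{v}=\frac k2\,\frac{|\nabla w|^2}{w^2}-\frac{k\tau}2\,\frac{\Delta w}{w}.\tag{2.4}$$

For $k=1$ and $k=2$ these are the coefficients $L_1$ and $L_2$ of Clarke and Sun for this model. So (2.3) loses nothing at order $1/n$.

**Corollary 2.1.** *Let $D$ be a bounded open set and $\lambda$ the lowest Dirichlet eigenvalue of $-\Delta$ on $D$. In the normal model, for every prior and every $n$,*

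$$\operatorname*{ess\,inf}_{\theta\in D}G_n(w,\theta)\le e^{c_k\lambda/n}.$$

**Proof.** Suppose $G_n\ge\kappa^{k(k+2)}$ almost everywhere on $D$, with $\kappa>0$, and put $s=\tau/n$. By (2.3), $v>0$ and $K_sv\le v/\kappa$ almost everywhere on $D$. Let $\phi\in C_c^\infty(D)$ have $\int\phi^2=1$. Integrating

$$2\phi(x)\phi(y)\le\phi(x)^2\frac{v(y)}{v(x)}+\phi(y)^2\frac{v(x)}{v(y)}$$

over $D\times D$ against the kernel of $K_s$ gives $\int\phi K_s\phi\le1/\kappa$. By Plancherel's theorem and Jensen's inequality, $\int\phi K_s\phi\ge\exp(-\frac s2\int|\nabla\phi|^2)$. Optimizing over $\phi$ gives $\kappa\le e^{s\lambda/2}$. $\square$

### 2.3 Priors that improve on the flat prior

For $d\ge3$ and $b>0$ define

$$w_b(\theta)=(b+|\theta|^2)^{-(k+2)(d-2)/2}.$$

**Theorem 2.2.** *In the normal model, the following hold for every $n\ge1$.*

*(a) If $d\le2$ and $G_n(w,\cdot)\ge1$ almost everywhere, then $w$ is almost everywhere constant.*

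*(b) Lower bound on the tails: if $d\ge3$ and $G_n(w,\cdot)\ge1$ almost everywhere, there is a $c>0$ such that*

$$w(\theta)\ge c\,(1+|\theta|)^{-(k+2)(d-2)}\quad\text{for almost every }\theta.$$

*(c) Attainment: if $d\ge3$, there is an $N=N(d,k)$ such that, whenever $nb\ge N$, we have $G_n(w_b,\theta)>1$ for every $\theta$ and no prior improves on $w_b$.*

*Consequently, some proper prior improves on the flat prior if and only if $(k+1)(d-2)>2$.*

**Proof.** See Appendix A. $\square$

## 3. Asymptotic bounds for smooth parametric families

### 3.1 Notation and conditions

Now let $p(x\mid\theta)$ be strictly positive densities with respect to a $\sigma$-finite measure, which may be discrete. Write $\ell=\log p(X_1\mid\theta)$, with subscripts for derivatives in $\theta$. We assume that the Fisher information $I(\theta)$ is positive definite, with inverse $(I^{ij})$, and that the following hold for every compact $\mathcal K\subset\Theta$.

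**(R1)** The function $\log p(x\mid\theta)$ is infinitely differentiable in $\theta$, and for all $j,r\ge1$,
$$\sup_{\theta\in\mathcal K}E_\theta\sup_{t\in\mathcal K}|\nabla^j\log p(X_1\mid t)|^r<\infty.$$

**(R2)** For some $c>0$, $\int\sqrt{p(x\mid\theta)p(x\mid t)}\,dx\le e^{-c|t-\theta|^2}$ for all $\theta,t\in\mathcal K$.

**(R3)** For some $\rho>0$, $\int p(x\mid\theta)^{k+1}p(x\mid t)^{-k}dx$ is bounded over $\theta\in\mathcal K$ and $|t-\theta|\le\rho$.

These conditions hold, for example, in every minimal exponential family on the interior of its natural parameter space. Condition (R1) permits differentiation under the expectation, so the moments below are smooth in $\theta$ and Bartlett's identities hold.

Let $D$ be a bounded connected open set with $C^\infty$ boundary and $\bar D\subset\Theta$. Fix a baseline prior $w_0$ that is bounded, has compact support in $\Theta$, and is positive and $C^\infty$ near $\bar D$. Jeffreys' prior restricted to a compact neighborhood of $\bar D$ is an example. In this section

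$$G_n(w,\theta)=R_n(w,\theta)/R_n(w_0,\theta).$$

Summing over repeated indices, put

$$A_i=I^{rs}E_\theta[\ell_{ir}\ell_s],\qquad B_i=I^{rs}E_\theta[\ell_{rs}\ell_i],\qquad T_i=I^{rs}E_\theta[\ell_i\ell_r\ell_s],$$

and define

$$\mathcal L=I^{ij}(\partial_i\partial_j+\zeta_i\partial_j),\qquad \zeta_i=\frac2{k+2}\big(\partial_i\log w_0-A_i-T_i\big)-B_i.\tag{3.1}$$

For $q\in C^\infty(\bar D)$, let $\lambda(D,q)$ be the principal Dirichlet eigenvalue of $-\mathcal L-q$. We use the following standard facts (Evans (2010), Sections 6.4.2 and 6.5.2). This eigenvalue is real, and it has an eigenfunction $\psi\in C^\infty(\bar D)$ with

$$-\mathcal L\psi=\{\lambda(D,q)+q\}\psi,\quad\psi>0\ \text{ in }D;\qquad\psi=0,\quad\nabla\psi\ne0\ \text{ on }\partial D.\tag{3.2}$$

### 3.2 Comparison with a smooth prior

The first proposition allows an arbitrary prior to be replaced by one of our choosing.

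**Proposition 3.1.** *Assume (R3) and fix $n$. Let $w^*$ be a bounded prior that is positive on $D$ and zero elsewhere. Let $w$ be any prior with $\operatorname{ess\,inf}_DR_n(w,\cdot)>0$. Then for each $\varepsilon>0$, the inequality $R_n(w,\theta)\le(1+\varepsilon)R_n(w^*,\theta)$ holds on a subset of $D$ of positive measure.*

**Proof.** The hypothesis forces $w>0$ almost everywhere on $D$. Take $\rho$ from (R3) with $\mathcal K=\bar D$, small enough that the $\rho$-neighborhood of $\bar D$ lies in $\Theta$. Set $\mu(\theta)=\int_{|t-\theta|\le\rho}\min\{w(t),1\}\,dt$. This function is continuous and positive on $\bar D$. By Jensen's inequality,

$$m(x^n)^{-k}\le\mu(\theta)^{-k-1}\int_{|t-\theta|\le\rho}\min\{w(t),1\}\,p(x^n\mid t)^{-k}\,dt.$$

Hence (R3) gives $R_n(w,\theta)\le C^n\{w(\theta)/\mu(\theta)\}^k$. It follows that $\operatorname{ess\,inf}_Dw>0$, and so $c=\operatorname{ess\,inf}_D(w/w^*)$ is positive and finite.

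Now $w\ge cw^*$ almost everywhere on $\Theta$, so the marginal under $w$ is at least $c$ times the marginal under $w^*$. Therefore, for $\theta\in D$,

$$R_n(w,\theta)\le\left\{\frac{w(\theta)}{c\,w^*(\theta)}\right\}^kR_n(w^*,\theta).$$

The factor in braces has essential infimum one. $\square$

The prior $w^*$ must vanish outside $D$, so we need its behavior up to the boundary, where the usual expansions fail.

**Proposition 3.2.** *Assume (R1) and (R2). Let $\psi\in C^\infty(\mathbb R^d)$ be bounded with bounded derivatives. Suppose that $\psi>0$ on $D$, and that $\nabla\psi\neq0$ at each zero of $\psi$ in $\bar D$. For $\gamma>0$ put $w^*=w_0\,\psi_+^{(k+2)\gamma}$. For large $n$, $R_n(w_0,\cdot)$ is bounded away from zero on $D$ and $G_n(w^*,\cdot)$ is bounded on $D$. Moreover, for any sequence $\theta_n\in D$:*

*(a) If $\sqrt n\,\psi(\theta_n)\to\infty$, then, with the right side evaluated at $\theta_n$,*

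$$n\{G_n(w^*,\theta_n)-1\}=-\gamma c_k\left\{\frac{\mathcal L\psi}{\psi}+(\gamma-1)\frac{\nabla\psi^tI^{-1}\nabla\psi}{\psi^2}\right\}+o(\psi^{-2}).\tag{3.3}$$

*(b) If $\sqrt n\,\psi(\theta_n)$ is bounded and $\gamma\ge1$, then $\limsup_nG_n(w^*,\theta_n)<1$.*

**Proof.** See Appendix B. Part (b) rests on Theorem 2.1. $\square$

**Remark.** Outside the normal model, the part of (3.3) that is linear in the gradient differs in general from the corresponding part of $L_1$ and $L_2$. We therefore derive it directly. Section 4.2 checks it against an exact formula.

### 3.3 The largest possible gain

**Theorem 3.1.** *Under the conditions of Section 3.1, for every $q\in C^\infty(\bar D)$,*

$$\lim_{n\to\infty}\ \sup_w\ \operatorname*{ess\,inf}_{\theta\in D}\big[n\{G_n(w,\theta)-1\}-c_kq(\theta)\big]=c_k\lambda(D,q),\tag{3.4}$$

*where the supremum is over all priors. In particular,*

$$\sup_w\ \operatorname*{ess\,inf}_{\theta\in D}\frac{E_\theta[w(\theta\mid X^n)^k]}{E_\theta[w_0(\theta\mid X^n)^k]}=1+\frac{k(k+2)^2}{2(k+1)}\,\frac{\lambda(D,0)}n+o\Big(\frac1n\Big).\tag{3.5}$$

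*The limit in (3.4) can be approached arbitrarily closely by priors that do not depend on $n$.*

Thus a relative gain of $c_kq(\theta)/n$ throughout $D$ is eventually attainable if $\lambda(D,q)>0$. It is eventually unattainable by any prior if $\lambda(D,q)<0$.

**Proof.** Write $\lambda=\lambda(D,q)$ and $\bar q=\sup_D|\lambda+q|$, and let $\Phi_n(w,\theta)$ be the quantity in square brackets in (3.4). Since $\nabla\psi\ne0$ on $\partial D$, the eigenfunction in (3.2) extends to a bounded smooth function on $\mathbb R^d$ that has bounded derivatives and is negative off $\bar D$.

*Upper bound.* Take $\gamma>1$ and $w^*=w_0\psi_+^{(k+2)\gamma}$, and let $n$ be large. If $\operatorname{ess\,inf}_DR_n(w,\cdot)=0$, then $\operatorname{ess\,inf}_D\Phi_n(w,\cdot)\le-n+c_k\sup|q|$. For every other prior, Proposition 3.1 and the boundedness of $G_n(w^*,\cdot)$ give

$$\operatorname*{ess\,inf}_D\Phi_n(w,\cdot)\le\sup_D\Phi_n(w^*,\cdot).$$

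To bound the upper limit of the right side, it suffices to consider subsequences along which $\theta_n\to\theta\in\bar D$ and $\sqrt n\,\psi(\theta_n)\to\delta\in[0,\infty]$. There are three cases.

- If $\delta<\infty$, then $\Phi_n(w^*,\theta_n)\to-\infty$ by Proposition 3.2(b).
- If $\delta=\infty$ and $\theta\in\partial D$, then $\mathcal L\psi/\psi$ is bounded and $\nabla\psi(\theta)\ne0$. The gradient term dominates (3.3), and again $\Phi_n(w^*,\theta_n)\to-\infty$.
- If $\theta\in D$, then (3.3) shows that the limit is at most $c_k\{\gamma(\lambda+q(\theta))-q(\theta)\}$.

Hence the upper limit in (3.4) is at most $c_k\{\lambda+(\gamma-1)\bar q\}$. Let $\gamma\downarrow1$.

*Lower bound.* Take $0<\gamma<1$ and $\eta>0$, and apply Proposition 3.2(a) with $\psi+\eta$ in place of $\psi$. It applies to every sequence in $D$. So, for the fixed prior $w=w_0(\psi+\eta)_+^{(k+2)\gamma}$, the function $\Phi_n(w,\cdot)$ converges uniformly on $D$ to

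$$\gamma c_k\left\{\frac{(\lambda+q)\psi}{\psi+\eta}+(1-\gamma)\frac{\nabla\psi^tI^{-1}\nabla\psi}{(\psi+\eta)^2}\right\}-c_kq.$$

Let $\eta\downarrow0$. Where $\psi\le\sqrt\eta$, the gradient is bounded away from zero and this expression tends uniformly to $+\infty$. Where $\psi>\sqrt\eta$, it is at least $c_k\{\lambda-(1-\gamma)\bar q-\sqrt\eta\,\bar q\}$. Letting $\gamma\uparrow1$ completes the proof. $\square$

## 4. Implications of the results

### 4.1 Proper priors for a normal mean

When $w_b$ is integrable it is proportional to a Student density with $(k+1)(d-2)-2$ degrees of freedom. For the two moments studied by Clarke and Sun, Theorem 2.2 gives the following.

| Moment | Fastest possible decay | Proper improvement exists | Degrees of freedom of $w_b$ |
|---|---|---|---|
| $k=1$ | $\lvert\theta\rvert^{-3(d-2)}$ | $d\ge4$ | $2d-6$ |
| $k=2$ | $\lvert\theta\rvert^{-4(d-2)}$ | $d\ge3$ | $3d-8$ |

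Formally setting $k=0$ in the criterion gives Strawderman's threshold $d\ge5$. Every positive moment lowers the threshold to four or less, and every moment above the first lowers it to three. The expected posterior in $\mathbb R^3$ is the borderline case, and there a proper improvement is impossible for every $n$.

### 4.2 One-parameter families

Consider an exponential family in its natural parameter. Then $A=B=0$ and $T=(\log I)'$. If $w_0=I^{(2-k)/4}$ near $\bar D$, then $\mathcal L=d^2/ds^2$, where $s$ is Fisher arc length. On an interval of Fisher length $L$, the largest uniform gain over this prior is therefore asymptotic to $c_k\pi^2/(nL^2)$. For $k=1$ the baseline is the prior $I^{1/4}$ of Ghosh, Mergel and Liu (2011), and the gain is $9\pi^2/(4nL^2)$.

Next consider a location family satisfying (R1)–(R3), with $w_0$ constant near the closure of an interval of length $L$. Since $I$ is constant, $A=B=-T/2$ and $\zeta=kT/\{2(k+2)\}$. The coefficient of $1/n$ in (3.5) is

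$$\frac{c_k\pi^2}{IL^2}+\frac{k^3}{32(k+1)}\,\frac{\{E(\ell')^3\}^2}{I^3}.\tag{4.1}$$

So this coefficient stays bounded away from zero on arbitrarily long intervals exactly when the score has nonzero third moment.

For exponential observations with rate $e^\theta$ and $k=1$, the second term of (4.1) is $1/16$. This can be checked directly. The prior $e^{a\theta}$ has

$$R_n=\frac{\Gamma(2n+a)}{2^{2n+a}\,\Gamma(n)\,\Gamma(n+a)}$$

at every $\theta$. The ratio of this to its value at $a=0$ is $1+a(1-a)/(4n)+O(n^{-2})$, and $a(1-a)/4$ has maximum $1/16$. The example also shows that Theorem 2.2(a) does not extend to all location families.

## Appendix A: Proofs from Section 2

**Proof of Theorem 2.2(a) and (b).** Put $s=\tau/n$, $v=w^{1/(k+2)}$ and $u=K_sv$. By Theorem 2.1, $u$ is positive and everywhere finite, hence continuous, and $u\le v$ almost everywhere. Thus $K_su\le u$ everywhere. If $\xi_j$ is the random walk with Normal$(0,sI_{d\times d})$ steps, then $u(\xi_j)$ is a nonnegative supermartingale.

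For $d\le2$, the walk visits every ball infinitely often, while $u(\xi_j)$ converges almost surely. So $u$ is constant. Then $v-u\ge0$ and $K_s(v-u)=0$, which gives $v=u$ almost everywhere. This proves (a).

For $d\ge3$, let $\mathcal B$ be the closed unit ball and $g(\theta)=\sum_{j\ge0}P(\theta+\sqrt{js}\,Z\in\mathcal B)$. This function is bounded, and the terms with $j\ge(1+|\theta|)^2$ show that $g(\theta)\ge c(1+|\theta|)^{2-d}$. By the strong Markov property, the walk started at $\theta$ hits $\mathcal B$ with probability at least $g(\theta)/\sup g$. Optional stopping gives $u(\theta)\ge(\min_{\mathcal B}u)\,g(\theta)/\sup g$. Since $w\ge u^{k+2}$ almost everywhere, (b) follows.

**Proof of Theorem 2.2(c).** Rescaling $\theta$ by $\sqrt n$ replaces $(n,b)$ by $(1,nb)$, so assume $n=1$ and $b\ge1$. Put $a=(k+2)(d-2)$ and $\omega(\theta)=(b+|\theta|^2)^{1/2}$, so that $w_b=\omega^{-a}$. Write $O^*(\omega^{-j})$ for a term bounded by $\omega(\theta)^{-j}$ times a polynomial in the norms of the other variables, with the polynomial depending only on $d$ and $k$.

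*Step 1: $w_b$ beats the flat prior.* Since $\omega\ge1$ and $\omega$ is 1-Lipschitz,

$$(1+|h|)^{-1}\le\omega(\theta+h)/\omega(\theta)\le1+|h|.$$

Also $|\nabla^jw_b|\le C_j\omega^{-j}w_b$, uniformly in $b$. Taylor's theorem gives

$$F(h):=\frac{w_b(\theta+h)}{w_b(\theta)}=1+F_1(h)+F_2(h)+F_3(h)+O^*(\omega^{-4}),$$

where $F_j$ is a homogeneous polynomial of degree $j$ with coefficients $O(\omega^{-j})$. Hence

$$U(y):=EF(y+Z)-1=U_1(y)+U_2(y)+U_3(y)+O^*(\omega^{-4}),$$

where $U_j(y)=EF_j(y+Z)$ is $O^*(\omega^{-j})$ and has the parity of $j$.

By (2.1), $G_1(w_b,\theta)=E\{1+U(Y)\}^{-k}$, where $Y$ is Normal$(0,\sigma I_{d\times d})$. Since $1+U(y)\ge c(1+|y|)^{-a}$, we may expand $(1+U)^{-k}$ to third order with error $O^*(\omega^{-4})$. The terms of orders $\omega^{-1}$ and $\omega^{-3}$ are odd in $Y$ and have mean zero. Moreover, $EU_2(Y)=\tau\Delta w_b/(2w_b)$ and $EU_1(Y)^2=\sigma|\nabla w_b|^2/w_b^2$. Using (2.4) with $v=\omega^{2-d}$, we obtain

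$$G_1(w_b,\theta)=1-c_k\frac{\Delta v}v+O(\omega^{-4})=1+\frac{c_k\,d(d-2)\,b+O(1)}{\omega^4}.$$

The $O(1)$ term is uniform in $\theta$ and $b\ge1$. So $G_1(w_b,\cdot)>1$ everywhere once $b\ge N(d,k)$.

*Step 2: no prior improves on $w_b$.* We use a recurrence argument in the spirit of Brown (1971) and Eaton (1992). Given $\theta$, draw $X$ from the density proportional to $w_b(\theta\mid x)^kp(x\mid\theta)$, and then draw $\vartheta$ from $w_b(\cdot\mid X)$. Let $\mathcal P$ be the transition operator from $\theta$ to $\vartheta$. It has a positive continuous density.

Take as reference law the one in which $Y$ is as above and $H=Y+Z$, with $Z$ independent of $Y$. Relative to this law, the pair $(X-\theta,\vartheta-\theta)$ has density

$$\frac{F(H)\{1+U(Y)\}^{-k-1}}{G_1(w_b,\theta)}=1+\{H-(k+1)Y\}^t\,\nabla\log w_b(\theta)+O^*(\omega^{-2}).$$

Put $\Lambda=\log\omega$. Since $\tau-(k+1)\sigma=\sigma$, Taylor's theorem gives

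$$\mathcal P\Lambda-\Lambda=\sigma\,\nabla\Lambda^t\,\nabla\log w_b+\frac\tau2\Delta\Lambda+O(\omega^{-3}).$$

As $|\theta|\to\infty$, $\omega^2$ times the right side tends to $-\sigma a+\tau(d-2)/2=-\tau(d-2)/2$. So $\mathcal P\Lambda<\Lambda$ outside some closed ball $\mathcal B'$.

Now suppose $R_1(w,\cdot)\ge R_1(w_b,\cdot)$ almost everywhere. By Step 1 and part (b), $f=(w_b/w)^k$ is essentially bounded. Bayes' rule and Jensen's inequality give

$$f(\theta)\,w(\theta\mid x)^k=w_b(\theta\mid x)^k\Big\{\int f(t)^{-1/k}w_b(t\mid x)\,dt\Big\}^{-k}\le w_b(\theta\mid x)^k\int f(t)\,w_b(t\mid x)\,dt.$$

Taking expectations shows that $f\le\mathcal Pf$ almost everywhere. The function $\bar f=\mathcal Pf$ is bounded and continuous, and $\bar f\le\mathcal P\bar f$ everywhere.

For $\varepsilon>0$, the function $\bar f-\varepsilon\Lambda$ attains its maximum. It must do so in $\mathcal B'$, because $\mathcal P(\bar f-\varepsilon\Lambda)>\bar f-\varepsilon\Lambda$ elsewhere. Letting $\varepsilon\downarrow0$ shows that $\bar f$ attains its supremum. Since $\mathcal P$ has a positive density, $\bar f$ is constant. Then $f\le\bar f$ and $\mathcal Pf=\bar f$ force $f=\bar f$ almost everywhere. So $w$ is almost everywhere a multiple of $w_b$ and does not improve on it.

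Finally, $(1+|\theta|)^{-a}$ is integrable exactly when $a>d$, that is, when $(k+1)(d-2)>2$. With (a)–(c), this gives the last assertion. $\square$

## Appendix B: Proofs from Section 3

Here we prove Proposition 3.2. Expectations are taken under $\theta\in\bar D$, and all constants are uniform in $\theta$ and in large $n$. Put $\nu=(k+2)\gamma$.

Let $\vartheta$ be drawn from $w_0(\cdot\mid X^n)$, let $H=\sqrt n(\vartheta-\theta)$, and write $\langle\cdot\rangle$ for expectation given $X^n$. The conditional density of $H$ is $V\Pi(h)$, where

$$\Pi(h)=\frac{w_0(\theta+h/\sqrt n)\,p(X^n\mid\theta+h/\sqrt n)}{w_0(\theta)\,p(X^n\mid\theta)},\qquad V=n^{-d/2}w_0(\theta\mid X^n).$$

For $\theta\in D$, also put

$$V^*=n^{-d/2}w^*(\theta\mid X^n)=\frac{V\psi(\theta)^\nu}{\langle\psi_+(\vartheta)^\nu\rangle}.$$

Then $G_n(w^*,\theta)=E(V^*)^k/EV^k$.

Let $S$, $Y$ and $Y'$ be the sums over the sample of $\nabla\ell$, $\nabla^2\ell$ and $\nabla^3\ell$, each centered and divided by $\sqrt n$. Let $\mathcal K\subset\Theta$ be a compact neighborhood of the support of $w_0$, and let $\bar M$ be the sample mean of $\max_{1\le j\le4}\sup_{t\in\mathcal K}|\nabla^j\log p(X_i\mid t)|$. By (R1) and Rosenthal's inequality, every moment of

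$$\Xi=1+|S|+|Y|+|Y'|+\bar M$$

is bounded.

**A crude bound.** On $\bar D$, the function $\psi+|\nabla\psi|$ is at least some $2c_0>0$. Hence there is a $\rho_0>0$ such that $\psi(t)\ge\psi(\theta)/2$ on a fixed fraction of every ball about $\theta$ of radius at most $\rho_0$. Indeed, one takes the whole ball if $\psi(\theta)\ge c_0$, and a cone about $\nabla\psi(\theta)$ otherwise. For $\rho_0$ small and $|h|\le\rho_0/\Xi$ we have $\log\Pi(h)\ge-C$. Integrating over these $h$ gives

$$V\le C\,\Xi^d,\qquad V^*\le C\,\Xi^d.\tag{B.1}$$

**Expansion of the posterior.** This is the usual Laplace argument. Put $\varepsilon=1/48$. The set of $t$ in the support of $w_0$ with $\sqrt n|t-\theta|\ge n^{2\varepsilon}$ has a $1/n$-net of $O(n^d)$ points. By (R2) and Markov's inequality applied to its square root, the likelihood ratio at a net point exceeds $\exp(-cn^{4\varepsilon})$ with probability at most $\exp(-cn^{4\varepsilon}/2)$. Within distance $1/n$ of a net point, its logarithm changes by at most $\bar M$. So there is an event $\Omega_n$, whose complement has probability $O(n^{-r})$ for every $r$, on which

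$$\Xi\le n^\varepsilon\qquad\text{and}\qquad\sup_{|h|\ge n^{2\varepsilon}}\Pi(h)\le\exp(-c'n^{4\varepsilon}).$$

Since $|H|\le C\sqrt n$ and (B.1) holds, the complement of $\Omega_n$ is negligible in all the moments below.

On $\Omega_n$, for $|h|\le n^{2\varepsilon}$, Taylor's theorem gives

$$\Pi(h)=e^{h^tS-h^tIh/2}\big\{1+n^{-1/2}Q(h)+O(n^{-3/4})\big\},$$

where

$$Q(h)=h^t\nabla\log w_0+\tfrac12h^tYh+\tfrac16E[\ell_{ijr}]h_ih_jh_r.$$

Let $\langle\cdot\rangle_0$ and $\operatorname{Cov}_0$ refer to $H\sim$ Normal$(I^{-1}S,I^{-1})$, and put

$$V_0=(2\pi)^{-d/2}|I|^{1/2}e^{-S^tI^{-1}S/2}.$$

On $\Omega_n$, the region $|h|>n^{2\varepsilon}$ contributes less than any power of $1/n$ to the moments of this normal law. Integrating and normalizing, we obtain on $\Omega_n$, uniformly over measurable $\phi$ with $|\phi(h)|\le(1+|h|)^j$,

$$V^k=V_0^k\big\{1-kn^{-1/2}\langle Q\rangle_0+O(n^{-3/4})\big\},\tag{B.2}$$

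$$\langle\phi(H)\rangle=\langle\phi\rangle_0+n^{-1/2}\operatorname{Cov}_0(\phi,Q)+O(n^{-3/4}\Xi^j).\tag{B.3}$$

**Lemma B.1.** *Uniformly on $\bar D$, $E\langle|H|^j\rangle=O(1)$ for every $j$, and $EV^k\to(2\pi)^{-dk/2}|I|^{k/2}\sigma^{d/2}$. Writing $\tilde E[\,\cdot\,]=E[V^k\,\cdot\,]/EV^k$, we also have, uniformly on $\bar D$,*

$$\tilde E\langle HH^t\rangle\to\tau I^{-1},\qquad\tilde E\big[\langle H\rangle\langle H\rangle^t\big]\to\sigma I^{-1},\qquad\sqrt n\,\tilde E\langle H\rangle\to\frac\tau2I^{-1}\zeta.$$

**Proof.** The moment bound follows from (B.3). For the limits it is enough to work along a convergent sequence $\theta_n$. After a linear change of parameter, we may assume that $I$ is the identity at its limit.

The pair $(S,Y)$ is asymptotically normal and has bounded moments. Weighting its limit law by $V_0^k$ and normalizing gives a law, with expectation $E^*$, under which $S$ is Normal$(0,\sigma I_{d\times d})$ and $E^*[Y_{ij}\mid S]=E[\ell_{ij}\ell_r]S_r$. In the limit $\langle H\rangle_0=S$ and $\langle HH^t\rangle_0=SS^t+I_{d\times d}$. This proves every assertion but the last.

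For the last, (B.2) and (B.3) give

$$\sqrt n\,\tilde E\langle H_i\rangle=\frac{\sqrt n\,E[V_0^k\langle H_i\rangle_0]}{EV^k}+E^*\operatorname{Cov}_0(H_i,Q)-kE^*[S_i\langle Q\rangle_0]+o(1).\tag{B.4}$$

If $F$ has bounded derivatives up to order six and $S^0$ is Normal$(0,I)$, Lindeberg's replacement of the summands by normal ones gives

$$EF(S)=EF(S^0)+\frac{E[\ell_j\ell_r\ell_s]}{6\sqrt n}\,E\,\partial_j\partial_r\partial_sF(S^0)+O(1/n).$$

This needs only bounded fourth moments. Apply it to $F(S)=V_0^k\langle H_i\rangle_0$, which is odd, and integrate by parts. The first term of (B.4) then tends to

$$\tfrac16E[\ell_j\ell_r\ell_s]\,E^*\big[S_i(S_jS_rS_s-3S_j\delta_{rs})\big]=-\tfrac12\sigma(1-\sigma)T_i.$$

Since $\operatorname{Cov}_0(H_i,Q)=\langle\partial_iQ\rangle_0$, the second term is

$$u_i:=\partial_i\log w_0+\sigma A_i+\frac\tau2E[\ell_{ijj}].$$

For the third, replace $Y$ by its conditional mean and integrate by parts in $S_i$. This gives $E^*[S_i\langle Q\rangle_0]=\sigma(u_i+\tau B_i/2)$.

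Now use $k\sigma=1-\sigma$ and Bartlett's identity $E[\ell_{ijj}]=-(2A_i+B_i+T_i)$. The three terms add to

$$\sigma u_i-(1-\sigma)\frac\tau2B_i-\frac12\sigma(1-\sigma)T_i=\sigma(\partial_i\log w_0-A_i-T_i)-\frac\tau2B_i=\frac\tau2\zeta_i.\qquad\square$$

The boundedness assertions of Proposition 3.2 follow from Lemma B.1 and (B.1).

**Proof of Proposition 3.2(a).** Take $\theta=\theta_n$ and put $\eta=1/\{\sqrt n\,\psi(\theta_n)\}$. Then $\eta\to0$ and $n^{-1/2}=O(\eta)$. Let $y=\psi(\vartheta)/\psi(\theta_n)-1$ and $U=\langle(1+y)_+^\nu\rangle-1$, so that $V^*=V/(1+U)$. We claim that

$$\Big|(V^*)^k-V^k\big\{1-kU+\tfrac12k(k+1)U^2\big\}\Big|\le C\,\Xi^{dk}|U|^3.\tag{B.5}$$

For $|U|\le1/2$ this follows from Taylor's theorem and (B.1). For $|U|>1/2$, (B.1) bounds each term on the left separately.

We have $|y|\le C\eta|H|$ and

$$y=\eta\,\nabla\psi^tH+\frac{\eta}{2\sqrt n}H^t\nabla^2\psi\,H+O(\eta^3|H|^3).$$

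For all real $y$,

$$(1+y)_+^\nu=1+\nu y+\tfrac12\nu(\nu-1)y^2+O(|y|^3+|y|^{\nu+3}).$$

Consequently, with errors measured in any $L^r$ norm,

$$U=\nu\eta\,\nabla\psi^t\langle H\rangle+\frac{\nu\eta}{2\sqrt n}\langle H^t\nabla^2\psi\,H\rangle+\frac{\nu(\nu-1)}2\eta^2\langle(\nabla\psi^tH)^2\rangle+O(\eta^3),$$

and $U^2=\nu^2\eta^2(\nabla\psi^t\langle H\rangle)^2+O(\eta^3)$. Substitute these in (B.5), take expectations, and apply Lemma B.1. Since $(k+1)\sigma=1$, the result is

$$G_n(w^*,\theta_n)-1=-\frac{k\nu\tau}{2n}\left\{\frac{\mathcal L\psi}\psi+\Big(\nu-1-\frac\nu\tau\Big)\frac{\nabla\psi^tI^{-1}\nabla\psi}{\psi^2}\right\}+o(\eta^2).$$

Here $k\nu\tau/2=\gamma c_k$, $\nu-1-\nu/\tau=\gamma-1$ and $n\eta^2=\psi^{-2}$. This is (3.3). $\square$

**Proof of Proposition 3.2(b).** Pass to a subsequence along which $\theta_n\to\theta$ and $\sqrt n\,\psi(\theta_n)\to\delta<\infty$. Then $\psi(\theta)=0$, so $e=\nabla\psi(\theta)\neq0$. The functions $\sqrt n\,\psi(\theta_n+h/\sqrt n)$ are bounded in absolute value by $C(1+|h|)$ and converge locally uniformly to $\delta+e^th$. By (B.2) and (B.3), $V^*$ converges in law to

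$$\frac{V_0\,\delta^\nu}{\langle(\delta+e^tH)_+^\nu\rangle_0},\qquad S\sim\text{Normal}(0,I(\theta)).$$

By (B.1), its $k$-th moment converges as well.

The limit variable is the posterior density at the true value $h=0$, for one observation from Normal$(h,I^{-1})$ and the prior $(\delta+e^th)_+^\nu$. After a linear change of variables, Theorem 2.1 gives

$$\lim_nG_n(w^*,\theta_n)\le\left\{\frac{\delta^\gamma}{E\big(\delta+\sqrt\tau\,e^tI^{-1/2}Z\big)_+^\gamma}\right\}^{k(k+2)}.$$

Since $e\ne0$, we have $E(\delta+\sqrt\tau\,e^tI^{-1/2}Z)_+>\delta$. Since $\gamma\ge1$, Jensen's inequality shows that the right side is less than one. $\square$
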